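# Communication versus Adaptivity in Multi-Source Submodular Maximization: A Sharp Trade-off and a Jump at 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a monotone submodular function under a cardinality constraint $k$, when the $n$ candidate elements sit in the buffers of different sources. Kazemi et al. (2019) gave two threshold sampling procedures for this setting and asserted that communication and adaptivity must trade off. We determine this trade-off. Let $N=n/k\to\infty$ and $k\ge\ln^3 n$, and suppose that $ck$ elements may be communicated. Every constant ratio below $1-1/e$ then takes $\Theta(R)$ adaptive rounds in the worst case, where
$$R=\frac{\ln N}{\ln(1+\min\{c,\ln N\})}.$$

When $c\to\infty$, we also find the leading constant on both sides of $1/2$, and it is discontinuous. With queries on feasible sets, as in the original model, every ratio in $(0,1/2)$ takes $(1+o(1))R$ rounds, and every ratio in $(1/2,5/9)$ takes $(2+o(1))R$ rounds. For $c\le\ln N$, the ratio $1/2$ remains the limit of $(1+o(1))R$ rounds even with unlimited queries of unlimited size.

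## 1 Introduction

Data summarization is often modeled as the choice of a few elements under an objective with diminishing returns. For a set function $f$ on a ground set $V$, write $f(A\mid S)=f(A\cup S)-f(S)$. The function is **monotone** if these marginal gains are non-negative. A monotone function is **submodular** if $f(e\mid S)$ does not increase as $S$ grows. We assume both properties and $f(\varnothing)=0$. The goal is to approximate
$$\mathrm{OPT}=f(S^*)=\max_{|S|\le k}f(S).$$

In the multi-source model of Kazemi et al. (2019), elements collect in separate buffers, and a coordinator builds a summary in shared memory. Moving an element to shared memory is expensive, and so is each sequential round of oracle queries. To process $n$ buffered elements at one threshold, their Threshold-Sampling procedure moves $O(k)$ elements in $O(\log n\log k)$ rounds, for fixed accuracy. A variant uses $O(\log n)$ rounds but moves $O(k\log n)$ elements. They state that some trade-off is unavoidable and illustrate it experimentally, but give no lower bound. We ask: *for a given communication budget, how many rounds are needed?*

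**The model.** We consider one processing of the buffers, the setting in which these two procedures are compared. The set $V$ of $n$ elements is partitioned among the buffers, and a shared *board* is initially empty. A round has two steps.

1. The sources post some of their elements on the board.
2. The participants query $f$. Each queried set must lie in the union of the board and one buffer.

All answers and other numerical messages are shared for free. The *communication* of a protocol is the maximum total number of elements it posts. A randomized protocol has *ratio* $\rho$ if its output $S$ satisfies $|S|\le k$ and $\mathbb E f(S)\ge\rho\,\mathrm{OPT}$ for every $f$.

A **standard** protocol makes one non-adaptive batch of polynomially many queries per round, each on at most $k$ elements. Its number of rounds is its *adaptivity*. These are the oracle assumptions of Kazemi et al. An **unrestricted** protocol may make any number of adaptive queries, of any size, in Step 2.

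Throughout, $N=n/k\to\infty$, $k\ge\ln^3n$, and the communication budget is $C=ck$ with $c\ge1$. Ratios are fixed constants. We write
$$c_*=\min\{c,\ln N\},\qquad R=\frac{\ln N}{\ln(1+c_*)},\qquad \rho_p=1-\Big(\frac p{p+1}\Big)^p .$$
Thus $\rho_1=1/2$, $\rho_2=5/9$, and $\rho_p\to1-1/e$.

**Theorem 1.** *Suppose that each buffer holds at most $k$ elements. The least adaptivity of a standard protocol with communication $C$ and ratio $\rho$ is*

1. *$\Theta(R)$, if $0<\rho<1-1/e$;*
2. *$(1+o(1))R$, if $0<\rho<1/2$ and $c\to\infty$;*
3. *$(2+o(1))R$, if $1/2<\rho<5/9$ and $c\to\infty$.*

*The upper bounds hold for buffers of any size. So do the lower bounds when $c>\ln N$.*

Theorem 1 follows from Theorems 2, 3 and 4 below.

## 2 Related Work

Badanidiyuru et al. (2014) obtained the ratio $1/2-\epsilon$ in one streaming pass, and Kazemi et al. (2019) reduced the memory to $O(k/\epsilon)$. Norouzi-Fard et al. (2018) proved that $1/2$ is optimal for small memory under feasible queries. Feldman et al. (2023) removed the restriction on queries. Our two constructions for ratios above $1/2$ adapt these hard functions. Their proofs rely on the arrival order, whereas all of our elements are available from the start.

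Balkanski and Singer (2018) introduced the adaptive complexity of submodular maximization and proved a lower bound of $\Omega(\log n/\log\log n)$. For fixed $\epsilon$, the ratio $1-1/e-\epsilon$ is attainable in $O(\log n)$ rounds (Balkanski et al., 2019a; Ene and Nguyen, 2019; Fahrbach et al., 2019). Li et al. (2020) proved lower bounds in terms of $\epsilon$. These results do not charge for moving elements. Hiding a solution behind layers of a partition matroid goes back to Karp et al. (1988), and geometrically shrinking layers appear in the construction of Balkanski and Singer.

The closest trade-off is due to Assadi and Khanna (2018). For distributed maximum coverage with $n$ sets, they show that an $r$-round protocol either communicates $k\,n^{\Omega(1/r)}$ bits or loses a factor $k^{\Omega(1/r)}$. They also give protocols with bounds of the same form. Their lower bound permits arbitrary encodings of explicit sets, while ours is an oracle bound. It does not determine the constant in the exponent, which is where the jump of Theorem 1 occurs.

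On the algorithmic side, the sample-and-prune method of Kumar et al. (2015) trades sample size for communication rounds, but processes each sample sequentially. We test a sample against its own prefixes, as in adaptive sequencing (Balkanski et al., 2019b). We reweight elements instead of deleting them, in the spirit of Clarkson (1995). The ratios $\rho_p$ for $p$ successive thresholds are due to Norouzi-Fard et al. (2018) and Liu and Vondrák (2019).

**Contributions.**

- We give a threshold-free algorithm that posts fewer than $k$ elements and uses $O(\log N)$ rounds.
- We give a second algorithm that turns extra communication into fewer rounds at the optimal rate.
- We prove matching lower bounds, including the doubling of the adaptivity at $1/2$.
- We show that $1/2$ is also a threshold for unrestricted protocols.

| Result | Ratio | Communication | Adaptivity |
|---|---|---|---|
| Kazemi et al., given the threshold | $1/2-\epsilon$ | $O(k)$ | $O(\log n\log k)$ |
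| Kazemi et al., variant | $1/2-\epsilon$ | $O(k\log n)$ | $O(\log n)$ |
| Theorem 2 | $\rho_p-\epsilon$ | $k$ | $O(\log N)$ |
| Theorem 3 | $\rho_p-\epsilon$ | $ck$ | $\le(p+o(1))R$ |
| Theorem 4 | $\epsilon$ | $ck$ | $\ge(1-o(1))R$ |
| Theorem 4 | $1/2+\epsilon$ | $ck$ | $\ge(2-o(1))R$ |

*Table 1: Bounds for fixed $p$ and $\epsilon$. In the last three rows, $c\to\infty$.*

## 3 Multi-Source Algorithms

Both algorithms keep a weight $w_e$ for every element and sample in proportion to these weights. To do so, each source announces its total weight, and the coordinator tells it how many samples to post.

### 3.1 The Product-Sampling Algorithm

The first algorithm keeps every element it posts. The weight of an element is the product of all the marginal gains it has shown so far.

> **Algorithm 1: Product-Sampling$(S,r,s)$**
>
> 1. Set $w_e\gets1$ for all $e\in V$.
> 2. For $t=1,\dots,r$:
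>    - Draw $s$ independent elements in proportion to $w$. Post them and add them to $S$.
>    - Set $w_e\gets w_e\,f(e\mid S)$ for all $e$. If all weights are zero, leave the loop.
> 3. Return $S$.

Let $W_t$ be the total weight after round $t$, so $W_0=n$. Put $\mu_t=W_t/W_{t-1}$, with $\mu_t=0$ for rounds that are not executed. Let $\bar\mu=\frac1r\sum_t\mu_t$.

**Lemma 1.** *If Algorithm 1 starts from $S_0$ and returns $S$, then*
$$\mathrm{OPT}\le f(S)+kN^{1/r}\bar\mu\ \text{ always},\qquad\text{and}\qquad \mathbb Ef(S)-f(S_0)\ge rs\,\mathbb E\bar\mu .$$

*Proof.* The first inequality is clear if $f(S)\ge\mathrm{OPT}$. This covers the case in which all weights vanish, since all marginal gains are then zero. Otherwise, submodularity shows that the final weight of $e$ is at least $f(e\mid S)^r$. It also gives $\sum_{e\in S^*}f(e\mid S)\ge\mathrm{OPT}-f(S)$. By the AM–GM inequality and convexity,
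$$\bar\mu^{\,r}\ge\prod_t\mu_t=\frac{W_r}n\ge\frac1n\sum_{e\in S^*}f(e\mid S)^r\ge\frac kn\Big(\frac{\mathrm{OPT}-f(S)}k\Big)^r .$$

For the second inequality, add the samples of round $t$ one at a time. The conditional expected gain of a sample is the weighted average of the current marginal gains. This is at least the same average taken at the end of the round, which is $\mu_t$. Summing over all samples proves the claim. ∎

**Theorem 2.** *Let $p\ge1$, $0<\epsilon<1/2$, $r=\lceil\epsilon^{-1}\ln N\rceil$ and $k\ge pr/\epsilon$. Starting from $\varnothing$, make $p$ consecutive calls to Algorithm 1 with $s=\lfloor(k-1)/(pr)\rfloor$. This is a standard protocol with (i) ratio $\rho_p-2\epsilon$, (ii) communication less than $k$, and (iii) adaptivity at most $pr$.*

*Proof.* **Approximation guarantee.** Put $\lambda=(prs/k)N^{-1/r}\ge(1-\epsilon)e^{-\epsilon}\ge1-2\epsilon$. By Lemma 1, each call satisfies
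$$\mathbb Ef(S)-f(S_0)\ge\frac\lambda p\big(\mathrm{OPT}-\mathbb Ef(S)\big).$$
It therefore divides the expected gap to OPT by at least $1+\lambda/p$. The final ratio is at least $1-(1+\lambda/p)^{-p}$. This expression is $1$-Lipschitz in $\lambda\ge0$ and equals $\rho_p$ at $\lambda=1$.

**Communication and adaptivity.** At most $k-1$ elements are posted, so all queries are feasible. Each iteration makes one batch of queries. ∎

### 3.2 The Soft-Threshold Algorithm

A larger budget lets us post more elements than we keep. We would like to filter the buffers against the whole sample, since this removes many elements at once. However, the part of the sample that we discard may wrongly eliminate optimal elements.

For this reason, an element that fails the test only receives a *strike*, which lowers its weight. The discarded part of one sample has little value, so it cannot be responsible for many wrong strikes.

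Fix $p\ge1$ and a small constant $\delta>0$, and assume $c\to\infty$. Set
$$u=\frac{c_*}{\ln^3c_*},\quad \gamma=\frac2{\delta u},\quad h=\Big\lceil\frac u\delta\Big\rceil,\quad r=\Big\lceil\frac{\ln(pN/\delta)+h\ln(1/\gamma)}{\ln(1/(2\gamma))}\Big\rceil,\quad s=\Big\lfloor\frac{uk}r\Big\rfloor .$$
Since $c_*\le\ln N$, we have $h=o(R)$, and hence $r=(1+o(1))R$. Eventually $s\le\delta k/p$ and $uk/2\le rs\le uk$.

> **Algorithm 2: Soft-Threshold$(S,\tau)$**
>
> 1. Set $w_e\gets1$ for all $e\in V$.
> 2. For $t=1,\dots,r$:
>    - Draw $e_1,\dots,e_s$ independently in proportion to $w$. Post $T_t=\{e_1,\dots,e_s\}$.
>    - *Accept* each $e_i$ with $f(e_i\mid S\cup\{e_1,\dots,e_{i-1}\})\ge\tau$.
>    - *Strike* each $e\in V$ with $f(e\mid S\cup T_t)<\tau$, and multiply its weight by $\gamma$.
>    - Add the accepted elements to $S$. If this call has accepted at least $(1-2\delta)k/p$ elements, return $S$.
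> 3. Let $K$ be the set of elements with fewer than $h$ strikes. If $|K|\le\delta k/p$, post $K$ and add it to $S$.
> 4. Return $S$.

The two tests of an iteration form one batch of queries. A call adds at most $(1-\delta)k/p$ elements to $S$.

**Lemma 2.** *Let $\tau>0$. With probability at least $1-\delta$, a call started from $S_0$ returns a set $S$ with*
$$f(S)\ge f(S_0)+(1-2\delta)\frac{\tau k}p\qquad\text{or}\qquad f(S)\ge\mathrm{OPT}-(1+\delta)\tau k .$$

*Proof.* By submodularity, each accepted element contributes at least $\tau$. So the first alternative holds if the call returns in Step 2.

**Few elements escape the strikes.** Let $q_t$ be the fraction of the weight that is not struck in round $t$, with $q_t=0$ for rounds that are not executed. Given the earlier samples, $e_i$ is accepted with probability equal to the weight fraction that passes the test against the current prefix. This fraction is at least $q_t$.

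At most $k$ elements are accepted, so $s\,\mathbb E\sum_tq_t\le k$. The average $\bar q$ of the $q_t$ thus has expectation at most $2/u$. By Markov's inequality, $\bar q\le\gamma$ with probability at least $1-\delta$.

Suppose that $\bar q\le\gamma$ and that the call reaches Step 3. The total weight is then at most $n\prod_t(q_t+\gamma)\le n(2\gamma)^r$. Each element of $K$ has weight at least $\gamma^h$. By the choice of $r$,
$$|K|\le n(2\gamma)^r\gamma^{-h}\le\delta k/p,$$
so the returned set $S$ contains $K$.

**Repeated strikes certify a small gain.** Add the elements of $T_t$ to $S$ in sampling order. The accepted ones are already present, and each of the others contributes less than $\tau$. Hence $f(T_t\mid S)\le s\tau$.

Assign every $o\in S^*\setminus S$ to the first $h$ rounds in which it was struck. Let $O_t$ be the set assigned to round $t$. Then
$$f(O_t\mid S)\le f(T_t\mid S)+\sum_{o\in O_t}f(o\mid S\cup T_t)\le\tau(s+|O_t|).$$
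Order $S^*\setminus S$, and let $m_o$ be the gain of $o$ given $S$ and its predecessors. Submodularity gives $f(O_t\mid S)\ge\sum_{o\in O_t}m_o$. Summing over $t$,
$$h\,f(S^*\mid S)\le\tau(rs+hk)\le(1+\delta)\,h\tau k .$$
This implies the second alternative. ∎

**Theorem 3.** *Fix $p\ge1$ and $\epsilon>0$, and let $c\to\infty$. There is a standard protocol with (i) ratio $\rho_p-\epsilon$, (ii) communication at most $C$, and (iii) adaptivity $(p+o(1))R$. It needs no prior estimate of OPT.*

*Proof.* **Estimating OPT.** Run Algorithm 1 from $\varnothing$ with $r_0=\lceil\ln N/\ln^2c_*\rceil$ and $s_0=\lfloor(k-1)/r_0\rfloor$. Put $U=f(S)+kN^{1/r_0}\bar\mu$. Since $r_0s_0\ge k/2$, Lemma 1 gives
$$U\ge\mathrm{OPT},\qquad \mathbb EU\le3\exp(\ln^2c_*)\,\mathrm{OPT}.$$
We may assume $\mathrm{OPT}>0$. Consider the guesses $v=(1-\delta)^iU$ for $0\le i<J$, with a suitable $J=O(\ln^2c_*)$. By Markov's inequality, one of them lies in $[(1-\delta)\mathrm{OPT},\mathrm{OPT}]$ with probability at least $1-\delta$.

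For all guesses in parallel, start from $\varnothing$ and make $p$ calls to Algorithm 2. Call $j$ uses the threshold
$$\tau_j=\frac{pD_{j-1}}{(p+1)k},\qquad\text{where } D_j=v\Big(\frac{(1+2\delta)p}{p+1}\Big)^j .$$
One last round evaluates the resulting sets and selects the best.

**Approximation guarantee.** Let $v\le\mathrm{OPT}$, and suppose that $v-f(S)\le D_{j-1}$ before call $j$. The first alternative of Lemma 2 leaves a gap of at most $\frac{p+2\delta}{p+1}D_{j-1}$. The second leaves a gap of at most $\frac{(1+\delta)p}{p+1}D_{j-1}$. Both are at most $D_j$. The ratio is therefore at least
$$\big(1-(p+1)\delta\big)(1-\delta)\big(1-(1+2\delta)^p(1-\rho_p)\big),$$
which exceeds $\rho_p-\epsilon$ for small $\delta$.

**Communication.** At most $k+J(pu+1)k=O(kc_*/\ln c_*)$ elements are posted. This is eventually at most $C$.

**Adaptivity.** There are at most $r_0+pr+1=(p+o(1))R$ rounds. Every query of Algorithm 2 has at most $(1-\delta)k+1\le k$ elements. ∎

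## 4 Lower Bounds

We hide the useful elements behind $\ell$ layers of decoys, of which a protocol can remove about one per round. To force more than $\ell$ rounds, we use several groups of elements. The layers of one group remain invisible until the protocol has dug deep enough into another.

### 4.1 Layered Inputs

We treat two cases together.

- **Case A:** $c\le\ln N$, each buffer holds at most $k$ elements, and the protocol is standard or unrestricted.
- **Case B:** $c>\ln N$, the buffers are arbitrary, and the protocol is standard.

Fix an integer $P\ge2$, a small $\theta>0$, and a large constant $A=A(P,\theta)$. Define $b$ and $\beta\ge e$ by
$$b=2\Big\lfloor\frac{\theta k}{4\ln N}\Big\rfloor,\qquad \frac\beta{\ln\beta}=Ac_* .$$
Let $\ell$ be the largest multiple of $P-1$ with $\beta^\ell\le N/(2\ln^2N)$. Put $\Delta=\ell/(P-1)$ and $\ell_j=(j-1)\Delta$. Then $(\ell+1)b\le\theta k$ and $\ell=(1-o(1))\ln N/\ln\beta$. In particular,
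$$\ell=\Omega(R),\qquad\text{and}\qquad \ell=(1-o(1))R\ \text{ if }c\to\infty. \tag{1}$$

In Case A, call $b/2$ elements of each buffer *active*, or the whole buffer if it is smaller. In Case B, all elements are active. In both cases there are at least $nb/(2k)$ active elements. Split them into fixed groups $V_1,\dots,V_P$, each of size at least $kN/\ln^2N$. The other elements have no effect on $f$.

Give each active element an independent *level* in $\{1,2,\dots\}$, with $\Pr[\text{level}>d]=\beta^{-d}$. The protocol knows everything except the levels. An element is *good* if its level exceeds $\ell$. Each group has at least $2k$ good elements in expectation. So, with probability $1-o(1)$, every group has at least $k$ of them.

Let $L_{j,a}$ be the set of elements of $V_j$ at level $a$, and let $L_{j,>d}=\bigcup_{a>d}L_{j,a}$. Define the partition matroid rank functions
$$g_{j,d}(S)=\sum_{a=1}^d\min\{|S\cap L_{j,a}|,b\}+|S\cap L_{j,>d}|,\qquad y_j=g_{j,\ell_j},\qquad x_j=g_{j,\ell}.$$
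An element that increases $x_j$ also increases $y_j$. Hence $y_j-x_j$ is monotone.

**Definition.** An objective $f$ is *gated* if there are functions $F_1,\dots,F_P$, not depending on the levels, with the following property. For every $i$ and every set $S$ of a size that the protocol may query,
$$y_j(S)\le\theta k\ \text{ for all }j>i\quad\Longrightarrow\quad f(S)=F_i\big(y_1(S),\dots,y_P(S),\,x_1(S),\dots,x_{i-1}(S)\big).$$

**Lemma 3.** *Let $A$ and then $N$ be large enough. In Case A or B, let $S$ be the output of an $r$-round protocol on a gated objective.*

1. *If $r\le(1-\theta)\ell$, then $\mathbb E\,x_j(S)\le3\theta k$ for all $j\le P$.*
2. *If $r\le(1-\theta)(\ell+\Delta)$, then $\mathbb E\,x_j(S)\le3\theta k$ for all $j<P$.*

The expectations include the random levels. Appendix A contains the proof. We also need the following standard fact (Lovász, 1983).

**Lemma 4.** *If $G$ and $H$ are monotone submodular and $H-G$ is monotone, then $\min\{G,H\}$ is monotone submodular.*

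*Proof.* Monotonicity is clear. The submodular inequality for sets $X,Y$ is immediate if the same function attains the minimum on both. Otherwise, say $H$ attains it on $X$ and $G$ on $Y$. Then
$$H(X)+G(Y)=G(X)+G(Y)+(H-G)(X)\ge G(X\cup Y)+H(X\cap Y).\qquad∎$$

### 4.2 Standard Protocols

**Theorem 4.** *In Case A or B, a protocol with ratio $\rho>0$ needs $\Omega(R)$ rounds. If $c\to\infty$, then (i) it needs $(1-o(1))R$ rounds, and (ii) it needs $(2-o(1))R$ rounds if it is standard and $\rho>1/2$.*

*Proof.* Take $P=2$. Then $\Delta=\ell$, $y_1(S)=|S\cap V_1|$ and $y_2=x_2$.

**Any constant ratio.** The function $f=y_2$ is gated, and $\mathbb E\,\mathrm{OPT}=(1-o(1))k$. Let $3\theta<\rho$. By Lemma 3, the protocol needs more than $(1-\theta)\ell$ rounds. Since $\theta$ can be arbitrarily small, (1) gives both $\Omega(R)$ and (i).

**Ratios above 1/2.** For a small $\eta>0$ and $\theta\le\eta^2$, let
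$$f=\min\Big\{\,y_1+\frac{y_2}\eta,\ \ (1+\eta)k+x_1\Big\}.$$
The difference of the two terms is monotone, so $f$ is monotone submodular by Lemma 4.

If $|S|\le k$ and $y_2(S)\le\theta k$, the first term is at most $(1+\eta)k$. In that case $f(S)$ equals the first term and does not depend on $x_1$. So $f$ is gated for standard protocols.

Take $\lceil\eta k\rceil$ good elements of $V_2$, and fill the remaining places with good elements of $V_1$. This set has value at least $(2-\eta)k-1$.

By Lemma 3, a protocol with at most $2(1-\theta)\ell$ rounds has $\mathbb Ef(S)\le(1+\eta+3\theta)k$. Its ratio is at most
$$\frac{1+\eta+3\theta}{2-\eta}+o(1),$$
which is below $\rho$ for small $\eta$. Again $\theta$ can be arbitrarily small, so (1) gives (ii). ∎

### 4.3 Unrestricted Protocols

An infeasible query can bypass the gate used above. We now build a gate that works for sets of every size. The choice of parameters follows the equal-marginals calculation for the coverage functions of Feldman et al. (2023).

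**Theorem 5.** *Fix $0<\epsilon\le1/2$. In Case A with $c\to\infty$, an unrestricted protocol with ratio $1/2+\epsilon$ needs $(1+\epsilon/3-o(1))R$ rounds.*

*Proof.* **Construction.** Let $P=1+\lceil2/\epsilon\rceil$ and $\omega_j=(P+1-j)/P$. Choose positive reals $k_1,\dots,k_{P-1}$ with sum $k$, and define $\alpha_j$, by
$$k_j\ \propto\ \ln\frac{\omega_j}{\omega_{j+1}}\cdot\sum_{i=j}^{P-1}\omega_{i+1},\qquad \alpha_j=\frac1{k_j}\ln\frac{\omega_j}{\omega_{j+1}} .$$
The numbers $k\alpha_j$ depend only on $P$. Put $\eta=1/(2P(P+3))$, and take $\theta$ small enough that $\theta k\sum_j\alpha_j\le\eta$.

Let $\bar x_j=\min\{x_j,\lfloor k_j\rfloor\}$ and $z_j=y_j-\bar x_j$. Set $\Phi_P=0$ and, for $j<P$,
$$\Phi_j=\min\Big\{\omega_j,\ \ \omega_j(1-e^{-\alpha_jy_j})+\min\{\Phi_{j+1},\ \eta+e^{-\alpha_jz_j}\Phi_{j+1}\}\Big\}.$$
The objective is $f=\Phi_1$.

**Submodularity.** Suppose that $\Phi_{j+1}$ is monotone submodular. It lies in $[0,\omega_{j+1}]$ and depends only on the groups after $j$. Consider
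$$H=\omega_j(1-e^{-\alpha_jy_j})+\Phi_{j+1},\qquad G=\omega_j(1-e^{-\alpha_jy_j})+e^{-\alpha_jz_j}\Phi_{j+1}.$$
The function $H$ is monotone submodular, because an increasing concave function of a matroid rank function is.

An element of $V_j$ increases $(y_j,\bar x_j)$ by $(1,1)$, $(1,0)$ or $(0,0)$. As the set grows, the element can only move forward in this list. Its gains for $G$ in the three cases are
$$(1-e^{-\alpha_j})\,\omega_je^{-\alpha_jy_j}\ \ge\ (1-e^{-\alpha_j})\,e^{-\alpha_jz_j}\big(\omega_je^{-\alpha_j\bar x_j}-\Phi_{j+1}\big)\ \ge\ 0 .$$
The last inequality uses $\omega_je^{-\alpha_j\bar x_j}\ge\omega_{j+1}$. An element $e$ of a later group gains $e^{-\alpha_jz_j}\Phi_{j+1}(e\mid S)$.

Since $y_j$, $\bar x_j$ and $z_j$ are monotone, none of these expressions increases as the set grows. So $G$ is monotone submodular. Moreover, $H-G=(1-e^{-\alpha_jz_j})\Phi_{j+1}$ is monotone. Two applications of Lemma 4 show that $\Phi_j=\min\{\omega_j,H,G+\eta\}$ is monotone submodular.

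**The gate.** We have $\Phi_j\le\alpha_jy_j+\Phi_{j+1}$. Suppose that $y_j\le\theta k$ for all $j>i$. Then $\Phi_{j+1}\le\eta$ for all $j\ge i$. For these $j$, the inner minimum equals $\Phi_{j+1}$ and does not involve $x_j$. Thus $f$ is gated for sets of all sizes.

**The optimum.** Take $\lfloor k_j\rfloor$ good elements from each $V_j$ with $j<P$. Then $z_j=0$, and the cap $\omega_j$ has no effect. Each group contributes $\omega_j-\omega_{j+1}-o(1)$. Hence $\mathbb E\,\mathrm{OPT}\ge1-1/P-o(1)$.

**The output.** Since $e^{-\alpha_jz_j}\le e^{-\alpha_jy_j}+\alpha_jx_j$ and $\Phi_{j+1}\le1$,
$$\Phi_j\le\eta+\alpha_jx_j+\omega_j(1-e^{-\alpha_jy_j})+e^{-\alpha_jy_j}\Phi_{j+1}.$$
Let $Y_j=\sum_{i\le j}\alpha_iy_i$ and $\Psi(y)=\frac1P\sum_{j=1}^{P-1}(1-e^{-Y_j})$. Unrolling the recursion and summing by parts gives
$$f\le P\eta+\sum_{j<P}\alpha_jx_j+\sum_{j<P}\omega_j\big(e^{-Y_{j-1}}-e^{-Y_j}\big)\le P\eta+\sum_{j<P}\alpha_jx_j+\frac1P+\Psi(y).$$

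The function $\Psi$ is concave. At $y=(k_1,\dots,k_{P-1})$ we have $e^{-Y_j}=\omega_{j+1}$, so $\Psi=(P-1)/(2P)$. Its partial derivatives at this point are $\frac{\alpha_j}P\sum_{i=j}^{P-1}\omega_{i+1}$, which are positive and equal. This point therefore maximizes $\Psi$ subject to $\sum_jy_j\le k$, a condition that every feasible set satisfies.

By Lemma 3, a protocol with at most $(1-\theta)(\ell+\Delta)$ rounds has
$$\mathbb Ef(S)\le(P+3)\eta+\frac1P+\frac{P-1}{2P}=\frac12+\frac1P .$$
Its ratio is at most $\frac12+\frac3{2(P-1)}+o(1)<\frac12+\epsilon$. Finally, $\ell+\Delta\ge(1+\epsilon/3)\ell$ and $\theta$ can be arbitrarily small, so (1) completes the proof. ∎

## 5 Implications for Other Problems

**Threshold sampling.** A threshold sampling procedure returns a set of average gain at least $(1-\epsilon)\tau$. This set either has $k$ elements or leaves no element with gain at least $\tau$. On the rank function $f=y_2$ with $\tau=1$, such a set has value at least $(1-\epsilon)\mathrm{OPT}$. The proof of Theorem 4 therefore applies to every such procedure, even one that is given the threshold. This establishes the trade-off asserted by Kazemi et al. In particular, $O(k)$ communication forces $\Omega(\log N)$ rounds.

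**Centralized adaptivity.** With a single buffer and no limit on communication, a standard protocol is an ordinary parallel algorithm that queries feasible sets. By Theorem 1, its optimal adaptivity is $(1+o(1))\ln N/\ln\ln N$ for every ratio in $(0,1/2)$. It is asymptotically twice as large for every ratio in $(1/2,5/9)$.

**Larger buffers.** Suppose that $m\to\infty$ buffers each hold at least $k$ elements. If we make all but $k$ elements of each buffer worthless, the lower bounds hold with $m$ in place of $N$. Part 1 of Theorem 1 thus remains true when $m\ge N^{\Omega(1)}$. Parts 2 and 3 remain true when $m\ge N^{1-o(1)}$.

## 6 Conclusion

We determined the worst-case adaptivity of constant-factor multi-source submodular maximization for every budget $C\ge k$. At the two budgets considered by Kazemi et al., $\Theta(k)$ and $\Theta(k\log n)$, it is $\Theta(\log N)$ and $\Theta(\log N/\log\log N)$. The ratio $1/2$, familiar as a memory barrier for streams, is also the point where the leading constant of the adaptivity changes. We leave open the leading constant at ratio exactly $1/2$ and at ratios in $[5/9,1-1/e)$, as well as the trade-off for a few very large buffers.

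## A Proof of Lemma 3

Fix the random choices of the protocol. We reveal the levels gradually and show that, except with probability $o(1)$, the revealed information determines the whole execution.

We use the following Chernoff bound (Mitzenmacher and Upfal, 2005, Theorem 4.4). If $X$ is a sum of independent indicators and $t\ge6\,\mathbb EX$, then $\Pr[X\ge t]\le2^{-t}$.

**Depths.** Group $j$ has *depth* $d$ when the sets $L_{j,1},\dots,L_{j,d}$ have been revealed. Its remaining elements are *unresolved*. Every increase of a depth will be chosen from information that is already revealed. So, if a depth grows by $a$, each unresolved element of that group stays unresolved independently with probability $\beta^{-a}$.

A set $Q$ is *thin* in group $j$ if it contains at most $b$ unresolved elements of $V_j$. If $Q$ is thin at depth $d\le\ell$, it exceeds the capacity of no deeper level. Hence
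$$g_{j,d'}(Q)=g_{j,d}(Q)\le(d+1)b\le\theta k\qquad\text{for all }d'\ge d. \tag{2}$$

**The clock.** We maintain an epoch $i\in\{1,\dots,P\}$ and an integer clock $D\in[\ell_i,\ell_{i+1}]$, where $\ell_{P+1}=\ell+\Delta$. Initially $i=1$ and $D=0$. The depth of group $j$ is
$$D-\Delta\ \text{ if }j<i,\qquad \ell_i\ \text{ if }j=i,\qquad D\ \text{ if }j>i .$$
These formulas agree at the boundary between two epochs. The depths never decrease as the clock advances, and they never exceed $\ell$.

Suppose that a query $Q$ is thin in every group other than $i$. Then the revealed information determines $f(Q)$:

- For $j>i$, the depth is at most $\ell_j$. By (2), $y_j(Q)$ is determined and is at most $\theta k$.
- For $j\le i$, the depth is at least $\ell_j$, so $y_j(Q)$ is determined.
- For $j<i$, (2) determines $x_j(Q)$.

Since $f$ is gated, $F_i$ now gives the answer.

**One round in Case B.** The batch of queries is determined by the earlier answers. If $D=\ell_{i+1}$, pass to the next epoch. Then advance the clock by one.

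For $A\ge48/\theta$, we have $k/\beta\le b/12$. A given query therefore fails to be thin in a given group $j\ne i$ with probability at most $2^{-b/2}$. If this happens, we declare a *failure*. After $r$ rounds without failure, $D=r$.

**One round in Case A.** The postings are determined by the earlier answers. After they are made, let $Z$ be the number of unresolved board elements in groups other than $i$. Let $a$ be the least positive integer with $Z\beta^{-a}\le b/12$. If $a\ge2$, minimality gives $12Z/(b\beta)>\beta^{a-2}\ge a-1$. So in all cases,
$$a-1\le\frac{12Z}{b\beta}\le M,\qquad\text{where }M=\frac{12C}{b\beta}\le\frac{48\ln N}{\theta A\ln\beta}. \tag{3}$$
For large $A$ and $N$, we have $1+M\le\Delta$.

If $D+a>\ell_{i+1}$, first move the clock to $\ell_{i+1}$, pass to the next epoch, and recompute $Z$ and $a$. Then advance the clock by $a$. This raises the depth of every group other than $i$ by $a$.

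Declare a *failure* if one of these groups still has more than $b/2$ unresolved board elements. For each group, this has probability at most $2^{-b/2}$. A buffer holds at most $b/2$ active elements. So, in the absence of failure, every subset of the board and one buffer is thin in these groups. All answers of the round are then determined, however many queries are made and however adaptively.

It remains to bound the clock. When an element is counted in $Z$, either this is the first time, or it stayed unresolved in the last round in which it was counted. Up to the first failure, the final values of $Z$ in the rounds therefore sum to at most $C+rPb/2$. Each change of epoch skips at most $1+M$ clock steps. By (3), the clock never has to exceed
$$r+M+\frac{6rP}\beta+P(1+M).$$
Here $r\le2\ell$, $\beta\ge A$, $M=O(\ell/(\theta A))$ and $\ell\to\infty$. For large $A$ and $N$, this bound is less than $r+\theta\ell\le\ell+\Delta$. In particular, the process never has to leave epoch $P$.

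**The output.** We have $b=\Omega(\ln^2n)$, and there are polynomially many opportunities for failure. So a failure occurs with probability $o(1)$. Otherwise the output $S$ is determined by the revealed information, and $D<r+\theta\ell$.

Under the hypothesis of part 1, this gives $D<\ell$, so every group has depth less than $\ell$. Under the hypothesis of part 2, it gives $D<\ell+\Delta$, so every group $j<P$ has depth less than $\ell$.

In any such group, each element of $S$ is good with conditional probability at most $1/\beta$. Therefore
$$\mathbb E\,x_j(S)\le\ell b+\frac k\beta+o(k)\le3\theta k .\qquad∎$$
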